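# The Critical Confidence Radius for Optimistic Learning in Newsvendor Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Newsvendor pricing game of Liu and Rong, a supplier and a retailer learn a linear demand curve with Gaussian noise while they trade. We study the algorithm LNPG, in which they play the approximate Stackelberg equilibrium of the parameter with the highest choke price in a confidence set. For Euclidean balls whose radii decay regularly at a polynomial rate, we show that the critical radius has order $(\log\log t/t)^{1/4}$. Below a small multiple of it, for almost every demand parameter, the firms almost surely settle on wrong prices and the supplier's pricing regret is linear. This covers the original radius $\kappa\sqrt{\log t/t}$ for every $\kappa$. At a large multiple, after a long warm start, the pricing regret has order $\sqrt{T\log\log T}$ with high probability. A valid self-normalized ellipsoid is no substitute for the wider ball. After a long warm start, with high probability, it always contains the true parameter, yet the retail price eventually stays bounded away from equilibrium.

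## 1 Introduction

We consider a repeated Stackelberg game in which a supplier posts a wholesale price and a retailer answers with a retail price and an order. Neither firm knows the demand curve. Liu and Rong [LR24] introduced this *Newsvendor pricing game* together with an optimistic algorithm, LNPG. They state a Stackelberg regret bound of $\mathcal O(\sqrt{T\log T})$ and convergence to an approximate equilibrium.

Both statements rest on their Lemma 3.1, which converts the confidence ellipsoid of [APS11] into a ball of radius $\kappa\sqrt{\log t/t}$. Its proof assumes that the smallest eigenvalue of the design matrix grows linearly. But the firms generate that matrix through their own prices. We ask how small the confidence set can be before it stops producing the information that would justify it.

One might expect $\sum_t r_t^2=\infty$ to be enough for a radius $r_t$. A shrinking radius moves the price, and under this condition the movement alone would create unbounded price dispersion. We show that the estimate drifts so as to cancel the movement unless the radius is far larger.

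### 1.1 Key Contributions

The results hold under the assumptions of Section 2.3, for the algorithm as specified in Section 3.1.

1. If a regular radius is below a small multiple of $(\log\log t/t)^{1/4}$, then for almost every parameter the smallest eigenvalue is almost surely *bounded* and the pricing regret is linear (Theorem 1). Thus no tuning of $\kappa$ yields the guarantees stated in [LR24].
2. This order is exact. A large multiple of it, with a warm start, gives pricing regret of order $\sqrt{T\log\log T}$ with high probability (Theorem 2).
3. With the ellipsoid and a long warm start, the algorithm fails with high probability although all its confidence sets are valid (Theorem 3).

## 2 Model Formulation

**Definitions:** In round $t$ the supplier (leader, she) posts $a_t>0$. The retailer (follower, he) chooses a price $p_t$ and an order $b_t$, and pays $a_tb_t$. Demand is
$$d_t=\theta_0^*-\theta_1^*p_t+\sigma\varepsilon_t .$$
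The choke price of a parameter $\theta$ is $\mathcal H(\theta)=\theta_0/\theta_1$. We write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail.

### 2.1 Approximate Equilibrium and Regret

**Best Response:** As in [LR24], a retailer who believes $\theta$ answers $a<\mathcal H$ with the riskless price $(\mathcal H+a)/2$ and the Newsvendor order
$$\mathfrak B_\theta(a)=\Big[\frac{\theta_0-\theta_1a}{2}+\sigma\Phi^{-1}\Big(\frac{\mathcal H-a}{\mathcal H+a}\Big)\Big]_+ .$$
He orders nothing if $a\ge\mathcal H$. The approximate Stackelberg equilibrium and the supplier's value are
$$a^*(\theta)=\arg\max_a a\mathfrak B_\theta(a),\quad p^*(\theta)=\frac{\mathcal H+a^*}{2},\quad b^*(\theta)=\mathfrak B_\theta(a^*),\quad \mathcal G^*(\theta)=a^*b^* .$$

**Stackelberg Regret:** We distinguish the *realized regret* from the *pricing regret*:
$$R_A^T=\sum_{t\le T}\big(\mathcal G^*(\theta^*)-a_tb_t\big),\qquad \widetilde R_A^T=\sum_{t\le T}\big(\mathcal G^*(\theta^*)-a_t\mathfrak B_{\theta^*}(a_t)\big).$$
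The first can be negative if the retailer over-orders. The second is nonnegative, and it is the quantity bounded in the proof of Theorem 5 of [LR24].

### 2.2 Literature Review on Incomplete Learning

| Source | Setting | Method | Result |
|---|---|---|---|
| [C+22] | Supplier and retailer, exogenous demand | Explore-then-commit, follow-the-leader | Regret $\widetilde{\mathcal O}(T^{2/3})$ |
| [dBZ14] | One seller | Greedy pricing | Wrong limit with positive probability |
| [KZ14] | One seller | Forced price dispersion | Regret $\mathcal O(\sqrt T\log T)$ |
| [B+26] | Linear bandit, smooth strongly convex action set | LinUCB of any fixed width | Regret $\widetilde{\mathcal O}(\sqrt T)$ |
| [LR24] | This game | LNPG | $\mathcal O(\sqrt{T\log T})$, assuming linear eigenvalue growth |

In the supplier–retailer games of [C+22, ZZH26], the firms' actions do not affect the demand data. When actions do, greedy least squares can stop learning [LaR82, dBZ14, KZ18]. Kaji, Kandori and Yamamoto [KKY26] study persistent under-learning in correctly specified models, including pricing with a wrong slope. We claim no novelty for the failure of greedy rules. Our question is how much shrinking optimism overcomes it, and we know of no earlier answer.

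The closest work on confidence widths is [B+26]. There optimism concerns the reward, whereas LNPG is optimistic about the choke price.

We borrow three ideas. Price dispersion as the measure of information, and its balance against estimation error in Theorem 2, come from [dBZ14, KZ14]. The Gaussian prior as a proof device comes from [Ste77, Kum90]. We also use the almost-supermartingale theorem of [RS71].

### 2.3 Assumptions and Economic Theory

1. The $\varepsilon_t$ are independent standard normal variables, and $\sigma>0$ is known.
2. Both firms observe all actions and demands.
3. The parameter $\theta^*$ lies in a compact rectangle $\Theta\subset(0,\infty)^2$ with nonempty interior. Retail prices lie in $[\underline p,\bar p]$, where $0<\underline p<p^*(\theta)<\bar p\le\mathcal H(\theta)$ on $\Theta$.

The last condition keeps mean demand nonnegative, so the truncation at zero in [LR24] is inactive. It can be met in a neighbourhood of any parameter.

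**Lemma 2.1. Regularity of the Equilibrium:** On $(0,\infty)^2$ the maximizer $a^*$ is unique, and $a\mathfrak B_\theta(a)$ has negative second derivative there. The maps $a^*,p^*,b^*,\mathcal G^*$ are analytic. With $\mathbf v=(p^*(\theta),1)$:

1. Each of $a^*,p^*,\mathcal G^*$ has positive derivative in $\theta_0$ and negative derivative in $\theta_1$. Also $\nabla p^*\cdot\mathbf v<0$.
2. If $\theta_0\ge6\sigma$, then $\nabla a^*\cdot\mathbf v<0<\nabla\mathcal G^*\cdot\mathbf v$.
3. None of $a^*,p^*,\mathcal G^*$ is constant on a segment along which $\theta_0$ varies.

(Proof in Appendix A.)

## 3 Online Learning Algorithms

### 3.1 The Optimistic Algorithm

Fix $\lambda>0$, put $\mathbf x_t=(1,-p_t)^\top$, and let
$$V_t=\lambda I+\sum_{s\le t}\mathbf x_s\mathbf x_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}\mathbf x_sd_s .$$
Two confidence sets appear in [LR24], and we treat both:
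$$\text{ball: }\ \mathcal C^t=\{\theta:\|\theta-\hat\theta_t\|_2\le r_t\},\qquad \text{ellipsoid: }\ \mathcal C^t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\kappa\sqrt{\log t}\}.$$

**Algorithm 1 (LNPG with a warm start of length $t_0\ge0$).**

1. In rounds $1,\dots,t_0$, the retail price alternates between $\underline p$ and $\bar p$. The other actions are bounded.
2. For $t\ge t_0$, compute $\bar\theta_t=\arg\max_{\theta\in\mathcal C^t}\mathcal H(\theta)$. In round $t+1$, play $(a^*,p^*,b^*)(\bar\theta_t)$.

The original algorithm has $t_0=0$. Step 2 may be undefined when $\mathcal C^t$ is large, so we require it only when $\mathcal C^t$ lies in a fixed small neighbourhood of $\Theta$. Elsewhere any rule is allowed, provided the overall map from $\mathcal C^t$ to actions respects the price range and is bounded and Hausdorff-continuous, including at single points.

The description in [LR24] leaves some freedom in the regression and in the optimistic parameter. We regress demand on price and use the maximizer of $\mathcal H$, as in their Theorem 3. Our results concern this specification.

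A positive sequence $r_t$ is **regular** if $t(1-r_{t+1}/r_t)\to\gamma$ for some $\gamma\in(0,\infty)$. Examples are $\kappa t^{-\gamma}$ times any powers of $\log t$ and $\log\log t$, for large $t$.

### 3.2 Below the Critical Radius

**Theorem 1. Finite Information:** There is $\Lambda_->0$, independent of the radii and of $t_0$, with the following property. Use balls with regular radii satisfying
$$\limsup_{t\to\infty}\frac{t\,r_t^4}{\log\log t}<\Lambda_- ,$$
and any $t_0\ge0$. Then for Lebesgue-almost every $\theta^*\in\Theta$, with probability one:

1. $\sup_t\lambda_{\min}(V_t)<\infty$, and $\theta^*\notin\mathcal C^t$ for all large $t$.
2. $a_t\to a_\infty\ne a^*(\theta^*)$ and $p_t\to p_\infty\ne p^*(\theta^*)$.
3. $\widetilde R_A^T/T$ has a positive limit, and $R_A^T/T$ has a nonzero limit.

(Proof in Appendix C.1.)

**Sketch of Proof:** After a small correction, the gap between the price and its running mean is driven by multiplicative noise. Suppose that the price dispersion $J_t$ diverges. A supermartingale argument gives $t^{2\rho}\lesssim J_t\lesssim t^{1-2\rho}$ for every positive $\rho<\min(\gamma,1/2)$, which is impossible if $\gamma>1/4$. If $\gamma=1/4$, the corrected gap eventually keeps one sign, and this limits how far the slope estimate can move in one direction. Fluctuations of iterated-logarithm size break that limit.

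### 3.3 Above the Critical Radius

**Theorem 2. A Matching Guarantee:** There is $\Lambda_+<\infty$, independent of the radii, with the following property. Use balls with regular radii satisfying
$$\liminf_{t\to\infty}\frac{t\,r_t^4}{\log\log t}>\Lambda_+ .$$
For every $\theta^*\in\Theta$, the following hold with probability tending to one as $t_0\to\infty$. Every ball with $t\ge t_0$ contains $\theta^*$, play converges to $(a^*,p^*,b^*)(\theta^*)$, and
$$R_A^T\le Ct_0\ \text{ for all }T,\qquad \widetilde R_A^T\asymp\sum_{t\le T}r_t^2\ \text{ as }T\to\infty .$$
In particular, $r_t=\kappa(\log\log t/t)^{1/4}$ with $\kappa^4>\Lambda_+$ gives $\widetilde R_A^T\asymp\sqrt{T\log\log T}$. (Proof in Appendix C.2.)

**Sketch of Proof:** While the estimation error is a small fraction of $r_t$, the shrinking radius creates dispersion of order $tr_t^2$. That dispersion keeps the error below a multiple of $\sqrt{\log\log t/(tr_t^2)}$. Above the critical radius, the two bounds sustain each other.

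### 3.4 Valid Ellipsoids

**Theorem 3. Valid Confidence Sets without Convergence:** Use ellipsoids with $\kappa\ge2\sigma$. For every $\theta^*\in\Theta$, the following hold with probability tending to one as $t_0\to\infty$.

1. $\theta^*\in\mathcal C^t$ for all $t\ge t_0$, and $\lambda_{\min}(V_t)=\mathcal O(\log t)$ as $t\to\infty$.
2. $\liminf_t p_t\ge p^*(\theta^*)+c\sqrt{\log t_0/t_0}$, where $c>0$ does not depend on $t_0$.
3. If $\theta_0^*\ge6\sigma$, then $\liminf_T R_A^T/T>0$ and $\liminf_T\widetilde R_A^T/T>0$.

For almost every $\theta^*$, we also have $\hat\theta_t\to\theta^*$ almost surely on this event. (Proof in Appendix C.3.)

**Sketch of Proof:** After the warm start, $\log t$ grows proportionally faster than the dispersion, so optimism lifts the price above its running mean. The corrected gap then stays positive. The firms gather just enough information to offset the growth of $\log t$, and the optimism bonus never vanishes.

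## 4 Conclusion

For LNPG with regular balls, the smallest workable radius has order $(\log\log t/t)^{1/4}$. We have not determined the critical constant. Theorem 1 allows a null set of exceptional parameters and does not determine the sign of the realized regret. Theorems 2 and 3 need a long warm start. The retailer's loss from riskless pricing is separate from learning, and we do not address it.

## Appendix A. Economic Theory

**Proof of Lemma 2.1.** Put $a=x\mathcal H$ and $z(x)=\Phi^{-1}\big(\frac{1-x}{1+x}\big)$. Then $a\mathfrak B_\theta(a)=\mathcal H\,[f(x)]_+$, where
$$f(x)=\tfrac12\theta_0x(1-x)+\sigma xz(x).$$
Using $\bar\Phi(z)=2x/(1+x)$ and Mills' inequality $z\bar\Phi(z)<\varphi(z)$, we get
$$(xz)''=\frac{4}{(1+x)^3\varphi(z)}\Big(\frac{z\bar\Phi(z)}{2\varphi(z)}-1\Big)<0 .$$
Also $f(0+)=0$, $f>0$ on $(0,1/3)$, and $f'(1/2)<0$. Hence $f$ has a unique maximizer $x=x(\theta_0)\in(0,1/2)$, which is analytic by the implicit function theorem. Let $f^*>0$ be the maximum. Then
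$$a^*=\mathcal Hx,\qquad p^*=\mathcal H(1+x)/2,\qquad \mathcal G^*=\mathcal Hf^* .$$

Differentiating the first-order condition gives
$$\theta_0x'=\frac{\theta_0}{\theta_0+\sigma|(xz)''|}\Big(\frac12-x\Big).$$
So $x'>0$ and $A:=(\theta_0x)'\in(0,1/2)$. The envelope theorem gives $(f^*)'=x(1-x)/2>0$. These facts give the signs of the partial derivatives. Direct differentiation also gives
$$\nabla p^*\cdot\mathbf v=\frac{p^*(A-1)}{2\theta_1},\qquad \nabla a^*\cdot\mathbf v=\frac{\mathcal H}{\theta_1}\Big(\frac{A(1+x)}2-x\Big),\qquad \nabla\mathcal G^*\cdot\mathbf v=\frac{\mathcal H\,x(1-x)}{2\theta_1}(\theta_0x-\sigma z).$$
The first is negative. If $\theta_0\ge6\sigma$, then $f'(1/3)=\theta_0/6-\frac38\sqrt{2\pi}\,\sigma>0$. Thus $x>1/3$ and $z<0$, which proves part 2.

Each map in part 3 has the form $\theta_0\psi(\theta_0)/\theta_1$, with $\psi$ analytic, strictly increasing and bounded near zero. Constancy on a segment would make $\theta_0\psi(\theta_0)$ affine on an interval, hence on $(0,\infty)$. Since it vanishes at $0+$, the function $\psi$ would be constant, a contradiction. ∎

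## Appendix B. Online Learning Theory

Throughout, $c,C$ are positive constants that may change between occurrences. The history through round $t$ is $\mathcal F_t$. Without an argument, $p^*$ means $p^*(\theta^*)$.

### B.1 Least-Squares Identities

Define
$$n_t=t+\lambda,\quad q_t=\frac{n_t}{n_{t+1}},\quad m_t=\frac1{n_t}\sum_{s\le t}p_s,\quad u_t=p_{t+1}-m_t,$$
$$J_t=\min_y\Big\{\lambda(1+y^2)+\sum_{s\le t}(p_s-y)^2\Big\},\quad h_t=\frac{J_t}{n_t},\quad \mathbf e=(1,0)^\top,\quad \mathbf v_t=(m_t,1)^\top .$$
Direct computation gives
$$m_{t+1}=m_t+\frac{u_t}{n_{t+1}},\qquad J_{t+1}=J_t+q_tu_t^2,\qquad V_t^{-1}=\frac{\mathbf e\mathbf e^\top}{n_t}+\frac{\mathbf v_t\mathbf v_t^\top}{J_t}. \tag{B.1}$$
Moreover, $\|y\mathbf v_t+y'\mathbf e\|_{V_t}^2=J_ty^2+n_ty'^2$. In particular, $\lambda_{\min}(V_t)\le J_t$. The recursive least-squares formula becomes
$$\hat\theta_{t+1}-\hat\theta_t=(h_t\mathbf e-u_t\mathbf v_t)\frac{\zeta_t}{J_t},\qquad \zeta_t=\frac{d_{t+1}-\mathbf x_{t+1}^\top\hat\theta_t}{1+1/n_t+u_t^2/J_t}. \tag{B.2}$$

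For regular radii, $r_t=t^{-\gamma+o(1)}$, and $r_{\lfloor yt\rfloor}/r_t\to y^{-\gamma}$ uniformly for $y\in[1,2]$.

### B.2 The Corrected Price Gap

For the ellipsoid, set $r_t=\kappa\sqrt{\log t/J_t}$. In both versions the state is $S_t=(\hat\theta_t,r_t,m_t,h_t)$. Let
$$\mathcal K=\{(\theta,0,p^*(\theta),0):\theta\in\Theta\}.$$
Consider a state $S=(\theta,r,m,h)$ near $\mathcal K$, and put $\mathbf v=(m,1)$. For the ball, the maximizer of $\mathcal H$ is the tangent point
$$\bar\theta=(1-s^2)\theta+s\sqrt{1-s^2}\,(\theta_1,-\theta_0),\qquad s=r/\|\theta\|. \tag{B.3}$$
For the ellipsoid, the maximal choke price $y$ solves $\theta_0-\theta_1y+r\sqrt{h+(y-m)^2}=0$, and
$$\bar\theta=\theta+r\,\frac{h\mathbf e-(y-m)\mathbf v}{\sqrt{h+(y-m)^2}}=\theta-r\mathbf v+\mathcal O(rh). \tag{B.4}$$
Both maps are smooth near $\mathcal K$, since $\mathcal H(\theta)>p^*(\theta)$. The next price is therefore $P(S)=p^*(\theta)+rP_1(S)$ with $P_1$ smooth. By Lemma 2.1, $P_1>0$ and $\nabla_\theta P\cdot\mathbf v<0$ on $\mathcal K$.

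Define
$$\nu(S)=\frac{\partial_{\theta_0}P}{\nabla_\theta P\cdot\mathbf v},\qquad W(S)=p^*(\theta)+rP_1(S)-m-h\,\nu(S),\qquad w_t=W(S_t).$$
In this formula, extend $p^*$, $P_1$ and $\nu$ to smooth compactly supported functions, unchanged near $\Theta$ and $\mathcal K$. Then $w_t$ is defined at all times.

Fix a small $\epsilon>0$. Call $t\ge t_0$ **local** if $\operatorname{dist}(S_t,\mathcal K)\le\epsilon$ and $J_t\ge1/\epsilon$. At local times,
$$u_t=w_t+\nu(S_t)h_t,\qquad |w_t|\le C\epsilon,\qquad 1/n_t\le\epsilon^2 .$$

**Lemma B.1. One Step:** Let $k_t=\nabla_\theta W(S_t)\cdot\mathbf v_t/J_t$. At a local time, $c/J_t\le|k_t|\le C/J_t$ and
$$w_{t+1}=w_t(q_t-k_t\zeta_t)+\varsigma_t(r_{t+1}-r_t)+\eta_t,$$
$$|\eta_t|\le C(1+\zeta_t^2)\Big(\frac{w_t^2}{J_t^2}+\frac{w_t^2+r_t|w_t|+h_t}{n_t}\Big).$$
Here $|\varsigma_t|\le C$, and $\varsigma_t\ge c$ if $\|S_{t+1}-S_t\|\le\epsilon$. The constants are uniform over small $\epsilon$.

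*Proof.* Drop the index $t$, and change the coordinates in the order $\theta,m,h,r$.

We have $h\mathbf e-u\mathbf v=h(\mathbf e-\nu\mathbf v)-w\mathbf v$. By the choice of $\nu$, $\nabla_\theta W\cdot(\mathbf e-\nu\mathbf v)=\mathcal O(h)$. By (B.2) and Taylor's theorem, the change in $\theta$ contributes
$$-k\zeta w+\mathcal O\big(h^2|\zeta|/J+\zeta^2(w^2+h^2)/J^2\big),$$
where $h^2/J=h/n$. Also $Jk=\nabla_\theta P\cdot\mathbf v+\mathcal O(h)$ is bounded and bounded away from zero.

Since $\partial_mW=-1+\mathcal O(r+h)$, the change in $m$ contributes $-w/(n+1)+\mathcal O((r|w|+h)/n)$. The change in $h$ equals $(qu^2-h)/(n+1)$ and contributes $\mathcal O((w^2+h)/n)$.

Finally, apply the mean value theorem in $r$. The derivative $\partial_rW$ is bounded everywhere and equals $P_1>0$ on $\mathcal K$. ∎

### B.3 Two-Sided Bounds on Information

**The Gaussian prior:** Let $Q$ be the law obtained by drawing $\theta^*\sim\mathcal N(0,\sigma^2\lambda^{-1}I)$ and running the algorithm on the linear model. Given $\mathcal F_t$,
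$$\theta^*\sim\mathcal N(\hat\theta_t,\sigma^2V_t^{-1}),\qquad \zeta_t\sim\mathcal N\Big(0,\frac{\sigma^2}{1+1/n_t+u_t^2/J_t}\Big).$$
The same posterior formula holds at finite stopping times. The martingale $\hat\theta_t$ converges to a limit $\hat\theta_\infty$. Passing to the limit in conditional characteristic functions gives two cases.

- If $J_\infty=\infty$, then $V_t^{-1}\to0$ and $\hat\theta_\infty=\theta^*$.
- If $J_\infty<\infty$, then $\sum u_t^2<\infty$, so $m_t$ converges by (B.1) and Cauchy–Schwarz. Given $\mathcal F_\infty$, the parameter $\theta^*$ has a nondegenerate normal law on the line through $\hat\theta_\infty$ with direction $(m_\infty,1)$.

Now use balls with regular radii, and let $L=\{J_\infty=\infty,\ \hat\theta_\infty\in\Theta\}$. On $L$ we have $p_t,m_t\to p^*$, hence $u_t,h_t\to0$. So for every $\epsilon$, all large times are local.

**Lemma B.2.** Let $0<\rho<\min(\gamma,1/2)$. Then $Q$-almost surely on $L$,
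$$|u_t|+|w_t|=\mathcal O(t^{-\rho}),\qquad J_t=\mathcal O(t^{1-2\rho}),\qquad 1/J_t=\mathcal O(t^{-2\rho}).$$

*Proof.* Put $f_t=n_t^{-3/2}+|r_{t+1}-r_t|$. Choose $\alpha\in(0,1)$ so close to one that $\sum_t(n_t^\rho f_t)^\alpha<\infty$. For a constant $K\ge1$, define
$$y_t=\frac{(J_t-\sqrt{n_t})_+}{n_t},\qquad Z_t=|w_t|+Ky_t,\qquad X_t=(n_t^\rho Z_t)^\alpha .$$
Fix a local time, drop its index, and use primes for the next time. Expectations are conditional on $\mathcal F_t$. We have
$$y'\le qy+u^2/n,\qquad h\le y+n^{-1/2},\qquad u^2\le C\epsilon(|w|+h).$$
Lemma B.1 therefore gives
$$Z'\le|w|\,|q-k\zeta|+Kqy+(1+\zeta^2)\Big[\delta Z\Big(\frac1{J^2}+\frac1n\Big)+C_Kf\Big], \tag{B.5}$$
where $\delta=C(1/K+K\epsilon)$. Choosing $K$ large and then $\epsilon$ small makes $\delta$ as small as needed. The inequality $|q-s|\le q-s+2s^4/q^3$ gives
$$\mathbb E|q-k\zeta|\le q+C\epsilon^2/J^2 .$$

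**Case 1: $J>\sqrt n$.** By (B.5), $\mathbb EZ'\le qZ\big(1+C(\delta+\epsilon^2)/n\big)+C_Kf$. Jensen's inequality and subadditivity of $s^\alpha$ give
$$\mathbb EX'\le Xq^{\alpha(1-\rho)}\big(1+C(\delta+\epsilon^2)/n\big)+C_K(n^\rho f)^\alpha .$$
The coefficient of $X$ is at most $1-c/n\le1-c/J^2$.

**Case 2: $J\le\sqrt n$.** Now $y=0$, so $Z'\le qZ(1+Y)+C_K(1+\zeta^2)f$, where
$$1+Y=|1-k\zeta/q|+4\delta(1+\zeta^2)/J^2 .$$
We have $\mathbb EY\le C(\delta+\epsilon^2)/J^2$. Since $Y\ge-k\zeta/q$, we also have $\mathbb E\min(Y^2,1)\ge c/J^2$. For $Y\ge-1$,
$$(1+Y)^\alpha\le1+\alpha Y-c_\alpha\min(Y^2,1).$$
Hence $\mathbb E(1+Y)^\alpha\le1-c/J^2$.

In both cases,
$$\mathbb EX'\le X-cX/J^2+C_K(n^\rho f)^\alpha .$$
By [RS71], if nonnegative adapted sequences satisfy $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t-Y_t+e_t$ with $\sum e_t<\infty$, then $X_t$ converges and $\sum Y_t<\infty$ almost surely. Apply this from each deterministic starting time, stopping at the first nonlocal time. On $L$, we conclude that $n_t^\rho Z_t$ is bounded and $\sum X_t/J_t^2<\infty$. Thus $\sum n_t^{2\rho}w_t^2/J_t^2<\infty$.

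The first claim follows from $|u_t|\le C(Z_t+n_t^{-1/2})$, and the second from (B.1). Finally, since $J_\infty=\infty$,
$$\frac1{J_t}\le\sum_{s\ge t}\frac{u_s^2}{J_s^2}\le C\sum_{s\ge t}\Big(\frac{w_s^2}{J_s^2}+\frac1{n_s^2}\Big)=\mathcal O(t^{-2\rho}).\qquad∎$$

### B.4 A Deviation Bound

**Lemma B.3.** Fix $\theta^*\in\Theta$ and put $\Sigma_t=1+\sum_{s\le t}(p_s-p^*)^2$. With probability tending to one as $t_0\to\infty$,
$$\|\hat\theta_t-\theta^*\|\le C\sqrt{\Sigma_t\log\log t}\,/J_t\qquad\text{for all }t\ge t_0 .$$

*Proof.* Let $M_t=\sum_{s\le t}(p_s-p^*)\varepsilon_s$ and $E_t=\sum_{s\le t}\varepsilon_s$. The exponential maximal inequality gives
$$\Pr(\exists t:\ \Sigma_t\le2^j,\ |M_t|\ge y)\le2\exp(-y^2/2^{j+1}).$$
Take $y^2=2^{j+2}\log(j+\log t_0)$ and sum over $j\ge0$. Argue likewise for $E_t$. With probability tending to one, for all $t\ge t_0$,
$$|M_t|\le C\sqrt{\Sigma_t\log\log t},\qquad |E_t|\le C\sqrt{t\log\log t}.$$
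By (B.1),
$$\hat\theta_t-\theta^*=\frac{\sigma E_t-\lambda\theta_0^*}{n_t}\,\mathbf e+\frac{\sigma(m_t-p^*)E_t-\sigma M_t-\lambda\mathbf v_t\cdot\theta^*}{J_t}\,\mathbf v_t .$$
Now use $|m_t-p^*|\le C\sqrt{\Sigma_t/t}$ and $J_t\le C\min(t,\Sigma_t)\le C\sqrt{t\Sigma_t}$. ∎

## Appendix C. Regret Bounds

### C.1 Proof of Theorem 1

We first prove $Q(L)=0$. The hypothesis forces $\gamma\ge1/4$. If $\gamma>1/4$, Lemma B.2 with $\rho>1/4$ gives incompatible bounds on $J_t$, so $Q(L)=0$.

Assume now that $\gamma=1/4$. Pathwise statements in Steps 1–3 hold almost surely on $L$. The constants $C,C_0,C_1,C_2,M$ do not depend on the radii or on $t_0$.

**Step 1: A one-sided restriction.** Lemma B.2 gives $J_t=t^{1/2+o(1)}$ and $|u_t|,|w_t|\le t^{-1/4+o(1)}$. By Borel–Cantelli, $|\zeta_t|\le\log t$ eventually. Hence $|\eta_t|\le t^{-3/2+o(1)}=o(r_t/t)$. For all large $t$, Lemma B.1 yields
$$w_{t+1}=w_t(q_t-k_t\zeta_t)-\varsigma_t'\,r_t/t,\qquad 0<\varsigma'_t\le C,\quad |k_t\zeta_t|\le\tfrac14,\quad |w_t|\le1. \tag{C.1}$$
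In this range, once $w_t\le0$ it stays so. There is therefore a sign $\chi\in\{\pm1\}$ with $\chi w_t\ge0$ eventually. Then $\chi u_t\ge-Ch_t$, and (B.1) gives, for $s\ge t$,
$$\chi(p_{s+1}-p_{t+1})=\chi\Big(u_s-u_t+\sum_{i=t}^{s-1}\frac{u_i}{n_{i+1}}\Big)\ge-|u_t|-t^{-1/2+o(1)} .$$

Let $\beta_t$ and $\beta$ be the slope coordinates of $\hat\theta_t$ and $\theta^*$. Write $\hat\theta_t-\theta^*=(\beta_t-\beta)\mathbf v_t+\iota_t\mathbf e$. Given $\mathcal F_t$, the two coefficients are centred normal with variances $\sigma^2/J_t$ and $\sigma^2/n_t$. Borel–Cantelli gives $|\beta_t-\beta|\le t^{-1/4+o(1)}$ and $|\iota_t|\le t^{-1/2+o(1)}$. Also $|m_t-p^*|\le\sum_{i\ge t}|u_i|/i\le t^{-1/4+o(1)}$.

Put $g=\nabla p^*(\theta^*)\cdot(p^*,1)<0$. Taylor's theorem now gives, for large $t$,
$$|p_{t+1}-p^*-g(\beta_t-\beta)|\le Cr_t .$$
Consequently, for all large $t$,
$$\sup_{s\ge t}\chi(\beta_s-\beta_t)\le C_0(|u_t|+r_t). \tag{C.2}$$

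**Step 2: Many good times.** Call $t$ *good* if it is a power of two, $|u_t|\le Mr_t$, and $J_t\le Mtr_t^2$. We claim that, for a suitable $M$, there are infinitely many $I$ for which at least half of $2^1,\dots,2^I$ are good.

Put $\xi_t=k_t\zeta_t\mathbf 1\{|k_t\zeta_t|\le1/4\}$, which has conditional mean zero by symmetry. For a large deterministic $N$, define on the whole probability space
$$D_N=1,\qquad D_{t+1}=D_t(q_t-\xi_t)+Cr_t/t .$$
Let $L_N$ be the part of $L$ on which (C.1) holds for all $t\ge N$. Then $L_N\uparrow L$ up to a null set, and $|w_t|\le D_t$ on $L_N$.

The process $n_tD_t$ is a nonnegative submartingale. Since $\sum_{s\le t}r_s\sim\frac43tr_t$,
$$\mathbb E[n_tD_t\mid\mathcal F_N]\le C_N+Ctr_t .$$
For $A_j=\max_{N\le s\le2^j}n_sD_s$, integrating Doob's weak maximal inequality gives
$$\mathbb E[A_j^{1/2}\mid\mathcal F_N]\le2(C_N+C2^jr_{2^j})^{1/2}.$$
For $t=2^i$ we have $D_t\le A_i/t$ and
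$$\Big(\sum_{N\le s\le t}D_s^2\Big)^{1/4}\le C\sum_{j:\,N\le 2^j\le t}2^{-j/4}A_j^{1/2}.$$
Successive terms of the sequence $(2^jr_{2^j}^2)^{1/4}$ have ratio tending to $2^{1/8}$. Therefore, along $t=2^i$,
$$\limsup_i\mathbb E\Big[\Big(\frac{D_t}{r_t}\Big)^{1/2}+\Big(\frac{\sum_{N\le s\le t}D_s^2}{tr_t^2}\Big)^{1/4}\,\Big|\,\mathcal F_N\Big]\le C .$$

On $L_N$ we have $|u_t|\le D_t+o(r_t)$ and $J_t\le2\sum_{N\le s\le t}D_s^2+o(tr_t^2)$. Define
$$\Gamma=\liminf_{I\to\infty}\frac1I\sum_{t\in\{2^1,\dots,2^I\}}\Big[\Big(\frac{|u_t|}{r_t}\Big)^{1/2}+\Big(\frac{J_t}{tr_t^2}\Big)^{1/4}\Big].$$
Fatou's lemma and $L_N\subset L_{N'}$ give $\mathbb E[\Gamma\mathbf 1_{L_N}\mid\mathcal F_{N'}]\le C$ for all $N'\ge N$. Letting $N'\to\infty$ shows that $\Gamma\le C$ on $L$. The claim follows from Markov's inequality with $M=(2C+2)^4$.

**Step 3: The restriction is violated.** Put $C_1=C_0(M+1)$ and $z_t=C_1r_t\sqrt{J_t}/\sigma$.

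Let $E\in\mathcal F_\infty$ be the part of $L$ on which (C.2) holds with a specified sign from a specified time on. At later good times, $E$ implies $\chi(\beta-\beta_t)\le C_1r_t$, so $Q(E\mid\mathcal F_t)\le\Phi(z_t)$. By Lévy's zero–one law, $z_t\to\infty$ along good times on $E$. Countably many such events cover $L$. Hence all large good times satisfy
$$r_t^{-2}\le J_t\le Mtr_t^2,\qquad 1\le z_t^2\le C_2\Lambda_-\log\log t, \tag{C.3}$$
where $C_2=C_1^2M/\sigma^2$. Set $\Lambda_-=1/(16C_2)$.

Let $T_1$ be the first good time. Let $\tau_j$ be the first time at which $J_t\ge16J_{T_j}$, and let $T_{j+1}$ be the first good time at or after $\tau_j$. All these times are finite on $L$. For a fixed sign $\chi$, define
$$E_j=\{T_j<\infty\}\setminus\{\tau_j<\infty,\ \chi(\beta_{\tau_j}-\beta_{T_j})\le C_1r_{T_j}\}\in\mathcal F_{T_{j+1}} .$$
If $\chi(\beta-\beta_{T_j})>2C_1r_{T_j}$ and $E_j$ fails, then $\tau_j<\infty$ and $\chi(\beta-\beta_{\tau_j})>C_1r_{T_j}$. The posterior standard deviation at $\tau_j$ is at most a quarter of that at $T_j$. So, with $z=z_{T_j}$,
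$$Q(E_j\mid\mathcal F_{T_j})\ge\bar\Phi(2z)-\bar\Phi(4z)\ge2z\varphi(4z).$$
By (C.3), this is at least $c(\log T_j)^{-1/2}$ for large $j$.

It remains to count the times $T_j$. Let $t=T_j$ be large, and let $t'\le2^I$ be a good time in $[T_j,T_{j+1})$. Then $J_{t'}<16J_t$, and (C.3) gives
$$\sqrt{\frac{t'}{\Lambda_-\log I}}\le J_{t'}<16M\sqrt{\Lambda_-t\log I}.$$
Thus $t'/t=\mathcal O(\log^2I)$, and each such interval contains $\mathcal O(\log\log I)$ good times up to $2^I$. By Step 2, for infinitely many $I$,
$$\sum_{j:\,T_j\le2^I}Q(E_j\mid\mathcal F_{T_j})\ge\frac{c\sqrt I}{\log\log I}.$$
By the conditional Borel–Cantelli lemma, infinitely many $E_j$ occur on $L$. This holds for both signs and contradicts (C.2). Hence $Q(L)=0$.

**Step 4: Consequences.** We now have $J_\infty<\infty$ almost surely on $\{\theta^*\in\Theta\}$, so $\lambda_{\min}(V_t)$ is bounded. Since $\hat\theta_t$ converges and $r_t\to0$, the actions have $\mathcal F_\infty$-measurable limits $(a_\infty,p_\infty,b_\infty)$.

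Given $\mathcal F_\infty$, the parameter $\theta^*$ has a density on a line with direction $(m_\infty,1)$, where $m_\infty>0$. By Lemma 2.1(3) and analyticity, every level set of $a^*$, $p^*$ and $\mathcal G^*$ is null on this line. Almost surely on $\{\theta^*\in\Theta\}$, therefore,
$$\hat\theta_\infty\ne\theta^*,\qquad a_\infty\ne a^*(\theta^*),\qquad p_\infty\ne p^*(\theta^*),\qquad a_\infty b_\infty\ne\mathcal G^*(\theta^*).$$
Uniqueness of $a^*$ now gives all three conclusions. The prior has a positive density, so Fubini's theorem transfers them to almost every fixed $\theta^*\in\Theta$. ∎

### C.2 Proof of Theorem 2

Work on the event of Lemma B.3. Let $\varsigma=P_1(\theta^*,0,p^*,0)>0$. By regularity, there is $c_2>0$ such that for all large $N$,
$$\min_y\sum_{N\le t<2N}(\varsigma r_t-y)^2\ge4c_2^2Nr_N^2 .$$
Suppose that $r_t\le1$ is decreasing and $tr_t^4\ge\Lambda\log\log t$ for $t\ge t_0$. We will need $\Lambda$ to exceed a constant that depends on the radii only through $\gamma$ and is uniform over $\Theta$. Let $\Lambda_+$ be that constant for $\gamma=1/4$. If $\gamma<1/4$, every $\Lambda$ is available for large $t_0$.

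Put $N_i=2^it_0$ and $U_i=t_0+\sum_{j<i}N_jr_{N_j}^2$, so that $U_i\ge N_ir_{N_i}^2/2$. We prove by induction that
$$J_{N_i}\ge c_1U_i,\qquad \Sigma_{N_i}\le C_1U_i . \tag{C.4}$$
The warm start gives the case $i=0$ with constants $c_1\le c_2^2$ and $C_1\ge4\varsigma^2$.

Assume (C.4) for $i$, and let $N=N_i\le t<2N$. Suppose that $|p_s-p^*|\le2\varsigma r_N$ for $N<s\le t$. Then $\Sigma_t\le(C_1+8\varsigma^2)U_i$, and Lemma B.3 gives
$$\|\hat\theta_t-\theta^*\|\le C\sqrt{\frac{\log\log N}{Nr_N^2}}\le\frac{Cr_N}{\sqrt\Lambda}.$$
For large $\Lambda$ and $t_0$, (B.3) then yields
$$|p_{t+1}-p^*-\varsigma r_t|\le\min(c_2,\varsigma)\,r_N .$$
So the supposition extends to $t+1$, and hence to the whole block.

By the triangle inequality, the prices in the block have dispersion at least $c_2^2Nr_N^2$. The variational definition of $J_t$ gives $J_{2N}\ge J_N+c_2^2Nr_N^2$. Also $\Sigma_{2N}\le\Sigma_N+4\varsigma^2Nr_N^2$. This proves (C.4) for $i+1$.

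Thus $\|\hat\theta_t-\theta^*\|\le Cr_t/\sqrt\Lambda\le r_t$ for all $t\ge t_0$, and
$$\bar\theta_t-\theta^*=r_t\frac{(\theta_1^*,-\theta_0^*)}{\|\theta^*\|}+\mathcal O\big(r_t/\sqrt\Lambda+r_t^2\big).$$
So play converges. For large $\Lambda$ and $t_0$, Lemma 2.1(1) gives $a_{t+1}b_{t+1}=\mathcal G^*(\bar\theta_t)\ge\mathcal G^*(\theta^*)$ and $a_{t+1}-a^*(\theta^*)\asymp r_t$. The first fact bounds $R_A^T$. The second, with the nondegenerate maximum at $a^*(\theta^*)$, gives the order of $\widetilde R_A^T$. ∎

### C.3 Proof of Theorem 3

Write $N=t_0$, $\mu_t=m_t-p^*$ and $\varsigma=-\nabla p^*(\theta^*)\cdot(p^*,1)>0$. In Steps 1 and 2, $o(\cdot)$ refers to $N\to\infty$, uniformly in $t$.

Theorem 2 of [APS11] states that, with probability at least $1-\delta$, for all $t$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\sigma\sqrt{2\log\frac{1+t(1+\bar p^2)/\lambda}{\delta}}+\sqrt\lambda\,\|\theta^*\| .$$
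Take $\delta=1/\log N$. With probability tending to one, Lemma B.3 holds and, for all $t\ge N$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\tfrac34\kappa\sqrt{\log t},\qquad |\varepsilon_{t+1}|\le2\sqrt{\log t}.$$
Work on this event. Then $\theta^*\in\mathcal C^t$, and $\hat\theta_t-\theta^*=e_t\mathbf v_t+\mathcal O(r_t\sqrt{h_t})$ with $|e_t|\le\frac34r_t$. By (B.4), whenever $r_t$, $h_t$ and $|\mu_t|$ are small,
$$\varsigma r_t/5\le p_{t+1}-p^*\le2\varsigma r_t,\qquad |\zeta_t|\le C\sqrt{\log t}. \tag{C.5}$$

**Step 1: The gap becomes positive.** Let $N\le t\le N^{1.9}$. The warm start gives $J_t\ge cN$, so the ellipsoid has diameter $\mathcal O(\sqrt{\log N/N})$. Hence $|p_{t+1}-p^*|\le C\sqrt{\log N/N}$, $\Sigma_t\le CN$ and $J_t\asymp N$. Lemma B.3 gives $\|\hat\theta_t-\theta^*\|=o(r_t)$.

On $[N^{1.6},N^{1.9}]$ we have $|\mu_t|,|u_t|\le C\sqrt{\log N/N}$. All these times are local. By (B.1), $J_t=(1+o(1))J_*$ there, where $J_*$ is its first value in the interval. Put
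$$\mu_*=\varsigma\kappa\sqrt{\log N/J_*}\asymp\sqrt{\log N/N}.$$
On this interval, (B.4) gives
$$p_{t+1}-p^*=(1+o(1))\varsigma r_t=(1+o(1))\,\mu_*\sqrt{\log t/\log N}.$$
For $t\in[N^{1.7},N^{1.9}]$, the same formula holds for the average $\mu_t$, since rounds before $t/\log N$ contribute $o(\mu_*)$.

Thus $\mu_t$ rises by at least $c\mu_*$ across this last interval. If $w_t\le0$ throughout it, then $u_t\le Ch_t\le CN/t$, and the rise would be at most $CN^{-0.7}=o(\mu_*)$. Hence some $t_1\in[N^{1.7},N^{1.9}]$ has $w_{t_1}>0$. Both $\mu_{t_1}$ and $\varsigma r_{t_1}$ lie in $[1.2\mu_*,1.5\mu_*]$.

**Step 2: The gap stays positive.** Let $\bar\mu=N^{-0.3}$. We prove by induction that for all $t\ge t_1$,
$$w_t>0,\qquad \mu_*\le\mu_t\le\bar\mu,\qquad \mu_*/4\le\varsigma r_t\le20\bar\mu . \tag{C.6}$$
Suppose this holds on $[t_1,t]$. For $s$ in that range,
$$c\bar\mu^{-2}\log s\le J_s\le C\mu_*^{-2}\log s,\qquad h_s\log^2s=o(\mu_*).$$
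So these times are local, and (C.5) applies.

*The mean.* Since $u_s\ge-Ch_s$,
$$\mu_{t+1}\ge\mu_{t_1}-C\sum_{s=t_1}^th_s/s\ge1.2\mu_*-CN^{-0.7}\ge\mu_* .$$
Cauchy–Schwarz on dyadic blocks, together with (B.1), gives
$$\sum_{s=t_1}^t\frac{|u_s|}s\le\frac C{\mu_*}\sum_{j\ge0}\sqrt{\frac{\log(2^{j+1}t_1)}{2^jt_1}}\le CN^{-0.35}.$$
Hence $\mu_{t+1}\le\bar\mu$.

*The radius, from above.* We have
$$\frac{r_{t+1}^2}{r_t^2}=\frac{\log(t+1)/\log t}{1+q_tu_t^2/J_t}=1+o(1). \tag{C.7}$$
This suffices if $\varsigma r_t\le10\bar\mu$. Otherwise (C.5) gives $u_t\ge\bar\mu$, so
$$\frac{q_tu_t^2}{J_t}\ge\frac{c\bar\mu^4}{\log t}\ge\frac1{t\log t}.$$
Then $r_{t+1}\le r_t$.

*The gap.* By (C.7),
$$r_{t+1}-r_t\ge r_t\Big(\frac1{3t\log t}-\frac{u_t^2}{J_t}\Big),\qquad\text{where}\quad \frac{u_t^2}{J_t}\le C\Big(\frac{w_t^2}{J_t}+\frac{h_t}{n_t}\Big).$$
Both $|k_t\zeta_t|$ and $\|S_{t+1}-S_t\|$ are $o(1)$. Insert these bounds into Lemma B.1. Every error term containing $w_t$ is $o(w_t)$, so
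$$w_{t+1}\ge\frac{w_t}2+\frac{c\mu_*}{t\log t}-\frac{Ch_t\log t}{t}>0 .$$

*The radius, from below.* The quantities $r_{t+1},h_{t+1},\mu_{t+1}$ are small, so $t+1$ is local and (C.5) gives
$$2\varsigma r_{t+1}\ge\mu_{t+1}+u_{t+1}\ge\mu_*-Ch_{t+1}\ge\mu_*/2 .$$
This completes the induction.

**Step 3: Consequences.** Fix a large $N$. By (C.6), $p_{t+1}\ge p^*+\mu_*/2$ for all $t\ge t_1$, and $J_t\asymp\log t$. This proves parts 1 and 2. Since $J_\infty=\infty$, the Gaussian-prior argument of Appendix B.3 and Fubini's theorem give consistency for almost every $\theta^*$.

Both $\bar\theta_t$ and $\theta^*$ lie in $\mathcal C^t$. Hence $\bar\theta_t-\theta^*=s_t\mathbf v_t+\mathcal O(\sqrt{\log t/t})$ with $|s_t|\le2r_t$. For each $F\in\{p^*,a^*,\mathcal G^*\}$,
$$F(\bar\theta_t)-F(\theta^*)=s_t\big(\nabla F(\theta^*)\cdot(p^*,1)+\mathcal O(\bar\mu)\big)+\mathcal O\big(\sqrt{\log t/t}\big).$$
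Taking $F=p^*$ shows that $\limsup_ts_t<0$. If $\theta_0^*\ge6\sigma$, Lemma 2.1(2) then gives $\liminf_ta_t>a^*(\theta^*)$ and $\limsup_ta_tb_t<\mathcal G^*(\theta^*)$. This proves part 3. ∎
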